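# Beyond the Circle: Subnormal Length Governs the Accuracy of Additive Embeddings on Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent account of circular representations in modular addition models the last-layer feature as a sum of two token embeddings, decoded by a linear classifier. We ask how much of a group's multiplication table such a model can get right, with no limit on width or norm. For modular addition the answer is three quarters: the problem reduces to the border subrank of matrix multiplication, and the optimum is an open arc rather than a circle. Our main result treats every finite group $G$. Let $\ell(G)$ be the least cost of a subnormal series of $G$, where a cyclic factor costs $1$ and any other factor $Q$ costs $\log_2|Q|$. We prove that the best accuracy lies between $2^{-\ell(G)}$ and $\exp(-c\,\ell(G)^c)$ for an absolute constant $c>0$. Constant accuracy is therefore possible exactly for groups built from boundedly many cyclic groups and groups of bounded order. The upper bound extends the quasipolynomial corners theorem over $\mathbb F_2^k$ to a much larger class of sets. It rests on a new obstruction: a quasirandom system of edge-disjoint triangles is never linearly separable.

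## 1 Introduction

Networks trained on modular addition place their embeddings on circles. Tan, Gai, and Zhang (2026) explain this through an *additive feature model*. The feature of the input $(a,b)$ is $\mathbf v_a+\mathbf v_b$, its direction bisects the two embedding angles, and a linear classifier reads the label from that direction. They suggest product groups and non-abelian groups as the next cases to study.

However, the computational power of this model has been left open. It cannot be exact, since addition modulo $2$ is XOR. Nor is it useless, since a bisector does add angles. How much of the table can it compute, and which property of the group decides this?

In this paper, we show that the deciding property is the number of cyclic layers needed to build the group. Write $\operatorname{acc}(G)$ for the best accuracy of an additive model on $G$.

We make three contributions. **(1) The exact value for modular addition.** We identify correctly classified sets with degenerations of the matrix multiplication tensor. Known results then give $\operatorname{acc}(\mathbb Z/n)=\lceil 3n^2/4\rceil/n^2$. **(2) An obstruction to linear separability.** We show that no choice of weights, however large their range, classifies a quasirandom part of a table correctly. **(3) A law for all finite groups.** We prove that $\log(1/\operatorname{acc}(G))$ and $\ell(G)$ are polynomially equivalent.

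Neither size nor commutativity predicts the outcome. Accuracy $9/16$ is attainable on the affine group of $\mathbb F_p$ for every prime $p$. On $(\mathbb Z/p)^k$ the best accuracy tends to zero with $k$, uniformly in $p$.

## 2 Related Work

Mechanistic studies describe nonlinear networks that compute modular addition and other group operations exactly (Nanda et al., 2023; Gromov, 2023; Chughtai et al., 2023). Zhong et al. (2023) observed that a sum of two circular embeddings has a sign ambiguity, which a nonlinearity can remove. The failure of linear classifiers on XOR is classical (Minsky and Papert, 1969).

Combinatorial degenerations were introduced by Strassen (1987), who found one of size $\lceil3n^2/4\rceil$ in matrix multiplication. Kopparty et al. (2020) proved that this size is optimal among all degenerations. Theorem 5.1(i) is a translation of these two results. Christandl et al. (2022) used degenerations of the corner hypergraph, which are our separable sets in abelian groups, to construct corner-free sets. They found one of size $39$ in $(\mathbb Z/2)^3$. For fixed $p$, the theorem of Furstenberg and Katznelson (1985) gives $\operatorname{acc}((\mathbb Z/p)^k)\to0$ without a rate, because a dense set contains a full subtable. We know of no earlier bound that decays uniformly in $p$, or for groups such as $\mathrm{SL}_2(p)$.

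The closest upper bound is the quasipolynomial corners theorem of Jaber et al. (2025). Corner-free sets are separable, but a separable set can have density $3/4$ and contain many corners, so finding corners is not enough. We adapt their asymmetric density increment and their use of densification (Conlon et al., 2014). We also use sifting and positivity from Kelley and Meka (2023), in the forms of Bloom and Sisask (2023) and Kelley et al. (2024), and the entropy proof of Chang's lemma (Impagliazzo et al., 2014). One step of our obstruction is a form of Garland's (1973) method. We prove the versions we need.

## 3 Background and Preliminaries

All norms and convolutions use uniform probability measures, and $d(X)$ denotes the density of a set $X$. We use the following published results.

### 3.1 Border Subrank

The largest diagonal tensor to which $\sum_{a,b,c\le n}x_{ab}y_{bc}z_{ca}$ degenerates has size $\lceil3n^2/4\rceil$ (Kopparty et al., 2020, Theorem 3).

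### 3.2 Almost-Periodicity

Let $X,P$ be subsets of a finite group, with $X$ nonempty, and put $F(g)=\mathbb E_{x\in X}1_P(xg)$. For each integer $m\ge1$ and each $\eta\in(0,1)$, there is a set $Y$ with $d(Y)\ge(d(X)/2)^{50m/\eta^2}$ such that $\|F(t\,\cdot)-F\|_{2m}\le\eta$ for all $t\in YY^{-1}$. This is Proposition 3.3 of Croot and Sisask (2010), with $S$ the whole group and $\epsilon=\eta^2$.

### 3.3 Finite Groups

- **(G1)** If all elementary abelian subgroups of $G$ have rank at most $k$, then every subgroup is generated by at most $k^2/4+2k+1$ elements (Halasi et al., 2023, Corollary 1.8).
- **(G2)** A solvable subgroup of $\mathrm{GL}_d(\mathbb C)$ has derived length $O(\log 2d)$ (Dixon, 1968).
- **(G3)** In a finite subgroup of $\mathrm{GL}_d(\mathbb C)$, the Sylow $p$-subgroup is normal whenever $p>2d+1$ (Feit and Thompson, 1961).

Appendix D also uses the classification of finite simple groups.

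## 4 Problem Setup

An *additive model* on a finite group $G$ has logits
$$z_k(a,b)=\langle\mathbf w_k,\mathbf u_a+\mathbf v_b\rangle+\beta_k,\qquad a,b,k\in G,$$
with vectors of any dimension. It is correct on $(a,b)$ if $k=ab$ is the unique maximizer. We let $\operatorname{acc}(G)$ be the largest possible fraction of correct inputs. The *length* $\ell(G)$ is the least total cost of a series $G=G_0\trianglerighteq\dots\trianglerighteq G_m=1$, where a cyclic factor costs $1$ and any other factor $Q$ costs $\log_2|Q|$.

A *solution* is a triple $(a,b,c)$ with $abc=1$. Solutions are edge-disjoint triangles in the complete tripartite graph on three copies of $G$. A set $S$ of edge-disjoint triangles in a complete tripartite graph is *separable* if some real edge weighting gives total weight $0$ to each triangle of $S$ and positive weight to every other triangle.

**Proposition 4.1 (Symmetric form).** *The largest separable set of solutions has size $\operatorname{acc}(G)|G|^2$.*

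*Proof idea.* The gap between the correct logit and the logit of $c^{-1}$ is a sum of three functions of two variables each. See Appendix A.1.

## 5 A Layered Construction of Additive Codes

### 5.1 The Arc and the Circle

**Theorem 5.1 (Three-quarters ceiling).**

*(i) If $|G|=n$, then $\operatorname{acc}(G)\le\lceil3n^2/4\rceil/n^2$. For $G=\mathbb Z/n$, equality is attained in the plane without biases, by shared unit embeddings equally spaced on a half circle.*

*(ii) Let $P$ be an odd prime and $\zeta$ a primitive $P$-th root of unity. With $\mathbf u_a=\mathbf v_a=\zeta^a\in\mathbb R^2$, every classifier without biases has accuracy at most $(P+1)/2P$.*

*Proof idea.* A separable set is a degeneration of matrix multiplication to a diagonal. On a half circle, bisection adds angles without ambiguity. On the full circle, each label occupies two opposite rays. See Appendix A.2.

### 5.2 Stacking Layers

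**Proposition 5.2 (Subgroups and extensions).** *For $H\le G$ and $N\trianglelefteq G$,*
$$\operatorname{acc}(N)\operatorname{acc}(G/N)\le\operatorname{acc}(G)\le\operatorname{acc}(H).$$
*In particular, $\operatorname{acc}(G)\ge2^{-\ell(G)}$.*

*Proof idea.* Large weights select the correct coset, and small weights select an element in it. See Appendix A.3.

## 6 Converse Analysis: Accuracy versus Length

### 6.1 Why Quasirandom Tables Are Not Separable

Let $S$ be a nonempty set of edge-disjoint triangles on parts $A,B,C$, and consider the graph formed by their edges. Let $\sigma$ be the uniform distribution on $S$, and $\triangle$ the uniform distribution on all triangles of this graph. For a function $f$ on the edges between two parts, let $\bar f(x)$ be its average over the edges at $x$.

We call $S$ *$\varepsilon$-mixing* if the following hold for all functions with values in $[-1,1]$.

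- **(M1)** $|\mathbb E_\sigma\phi\psi-\mathbb E_\sigma\phi\,\mathbb E_\sigma\psi|\le\varepsilon$ for functions $\phi,\psi$ on two different parts.
- **(M2)** $|\mathbb E_\triangle fg-\mathbb E_\sigma\bar f(x)\bar g(x)|\le\varepsilon$ for functions $f,g$ on two different edge classes, where $x$ is the vertex in their common part.
- **(M3)** $\triangle(S)\le\varepsilon$.

**Theorem 6.1 (Mixing obstruction).** *There is an absolute $\varepsilon>0$ such that no $\varepsilon$-mixing set is separable.*

*Proof idea.* Adding differences of vertex potentials to the edge weights leaves all triangle weights unchanged. Under mixing, such a change can always halve the typical edge weight. Iterating contradicts the positivity of the other triangles. See Appendix B.

### 6.2 From Accuracy to Group Structure

For a finite group $Q$, let $\operatorname{rep}(Q)$ be the minimum of $\sum_i\log_2(2\dim\pi_i)$ over families of irreducible complex representations with trivial common kernel. The *depth* of a subnormal subgroup $H$ of $G$ is the minimum of $\sum_i\operatorname{rep}(G_{i-1}/G_i)$ over subnormal series from $G$ to $H$. Let $\Lambda(G)$ be the depth of the trivial subgroup.

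**Theorem 6.2 (Accuracy bounds depth).** *If $\operatorname{acc}(G)\ge e^{-L}$ with $L\ge2$, then $\Lambda(G)\le L^{O(1)}$.*

*Proof idea.* We pass to cosets of a subgroup of small depth, and to subsets of those cosets, until the relative density of a separable set stops increasing. The result is mixing unless the subgroup is small. See Appendix C.

**Proposition 6.3 (Depth bounds length).** *If $M\ge2$ and $\Lambda(H)\le M$ for every $H\le G$, then $\ell(G)\le M^{O(1)}$.*

*Proof idea.* The hypothesis bounds ranks, derived lengths, and the primes dividing non-abelian composition factors. See Appendix D.

**Theorem 6.4 (Main theorem).** *There is an absolute $c>0$ such that every finite group satisfies*
$$2^{-\ell(G)}\le\operatorname{acc}(G)\le\exp\bigl(-c\,\ell(G)^c\bigr).$$

*Proof.* The lower bound is in Proposition 5.2. Put $L=\max\{2,\log(1/\operatorname{acc}(G))\}$. Every subgroup has accuracy at least $e^{-L}$, so Theorem 6.2 and Proposition 6.3 give $\ell(G)\le L^{O(1)}$. If $G\ne1$, then Theorem 5.1 gives $\operatorname{acc}(G)\le7/9$, so $L=O(\log(1/\operatorname{acc}(G)))$. ∎

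**Example 6.5.** An abelian group of rank $k$ has length $k$, so its accuracy lies between $(3/4)^k$ and $\exp(-ck^c)$, whatever the moduli. Dihedral groups have accuracy at least $9/16$, and Heisenberg groups over $\mathbb F_p$ at least $27/64$. Non-abelian simple groups have accuracy at most $\exp(-c(\log_2|G|)^c)$. For odd primes $p\to\infty$, the accuracy on $\mathrm{SL}_2(p)$ tends to zero, although all its abelian subgroups are cyclic.

## 7 Conclusion and Discussion

Adding two embeddings computes three quarters of one cyclic layer, and layers can be stacked. Up to a polynomial in the exponent, nothing does better.

**Broader implications.** An additive description of a network that has fully learned a group task must leave a nonlinear remainder. For modular addition, that remainder is needed on about a quarter of the inputs. For groups of large length, it is needed on almost all of them.

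**Limitations and outlook.** Our results concern what the model can represent, and say nothing about what training finds. The construction for extensions may need large width. The exponent $c$ is small and not optimized, and for corner-free sets the exponent of Jaber et al. is better. A bound $\exp(-c\,\ell(G))$ would imply a power saving for corner-free sets over $\mathbb F_2^k$, which is Problem 1 of Christandl et al. (2022).

## References

- T. Bloom and O. Sisask. The Kelley–Meka bounds for sets free of three-term arithmetic progressions. *Essential Number Theory*, 2023.
- M. Christandl, O. Fawzi, H. Ta, and J. Zuiddam. Larger corner-free sets from combinatorial degenerations. *ITCS*, 2022.
- B. Chughtai, L. Chan, and N. Nanda. A toy model of universality. *ICML*, 2023.
- D. Conlon, J. Fox, and Y. Zhao. Extremal results in sparse pseudorandom graphs. *Adv. Math.*, 2014.
- E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *GAFA*, 2010.
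- J. Dixon. The solvable length of a solvable linear group. *Math. Z.*, 1968.
- W. Feit and J. Thompson. Groups which have a faithful representation of degree less than $(p-1)/2$. *Pacific J. Math.*, 1961.
- H. Furstenberg and Y. Katznelson. An ergodic Szemerédi theorem for IP-systems and combinatorial theory. *J. Analyse Math.*, 1985.
- H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.*, 1973.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- Z. Halasi, K. Podoski, L. Pyber, and E. Szabó. On $p$-groups with a maximal elementary abelian normal subgroup of rank $k$. arXiv:2305.02037, 2023.
- R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- M. Jaber, Y. P. Liu, S. Lovett, A. Ostuni, and M. Sawhney. Quasipolynomial bounds for the corners theorem. arXiv:2504.07006, 2025.
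- Z. Kelley, S. Lovett, and R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. *STOC*, 2024.
- Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.
- S. Kopparty, G. Moshkovitz, and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472, 2020.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Nanda, L. Chan, T. Lieberum, J. Smith, and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.
- H. Tan, K. Gai, and S. Zhang. Beyond neural collapse: Task-intrinsic geometry governs neural representations in modular arithmetic. arXiv:2606.08985, 2026.
- Z. Zhong, Z. Liu, M. Tegmark, and J. Andreas. The clock and the pizza. *NeurIPS*, 2023.

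## A Proofs for the Additive Codes

### A.1 Proof of Proposition 4.1

Given a model, put $w(b,c)=-\langle\mathbf w_{c^{-1}},\mathbf v_b\rangle$ and $w(c,a)=-\langle\mathbf w_{c^{-1}},\mathbf u_a\rangle-\beta_{c^{-1}}$. Let $w(a,b)=z_{ab}(a,b)$ on correct inputs, and a large constant elsewhere. These weights separate the correct solutions.

Conversely, if $w$ separates $S$, then the logits $z_k(a,b)=-w(b,k^{-1})-w(k^{-1},a)$ form an additive model of width $|G|$ that is correct on $S$. ∎

### A.2 Proof of Theorem 5.1

(i) Separability is a rational linear system, so the weights may be taken to be integers. Multiply each variable of $\sum x_{ab}y_{bc}z_{ca}$ by $\epsilon$ raised to the weight of its edge, and let $\epsilon\to0$. Only the terms in $S$ survive, and they share no variables. Section 3.1 gives $|S|\le\lceil3n^2/4\rceil$.

For equality, place $a\in\{0,\dots,n-1\}$ at angle $\pi a/n$. The feature of $(a,b)$ is nonzero and has angle $\pi(a+b)/2n$. Put $h=\lfloor(n-1)/2\rfloor$. For $h\le j<h+n$, give the class $j\bmod n$ the unit weight vector at angle $\pi j/2n$. The model is correct whenever $h\le a+b<h+n$. This excludes $\binom{h+1}2+\binom{n-h}2=\lfloor n^2/4\rfloor$ inputs.

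(ii) The inputs with label $k$ are $(k/2+j,k/2-j)$ for $j\in\mathbb Z/P$. Their features are $2\operatorname{Re}(\zeta^j)\zeta^{k/2}$, and each sign of $\operatorname{Re}\zeta^j$ occurs at most $(P+1)/2$ times. Without biases, one class cannot win on two opposite rays. ∎

### A.3 Proof of Proposition 5.2

A *block* of $H\le G$ is a triple of cosets $(xHy^{-1},yHz^{-1},zHx^{-1})$. The map $(a,b,c)\mapsto(x^{-1}ay,y^{-1}bz,z^{-1}cx)$ identifies its solutions with those of $H$. Letting $z$ run over $G/H$ partitions the solutions whose first coordinate lies in $xHy^{-1}$, and letting $x$ run as well partitions all solutions. The same holds after cyclic rotation. Separability passes to restrictions, so averaging gives $\operatorname{acc}(G)\le\operatorname{acc}(H)$.

Now take an optimal separable set $\bar S$ for $G/N$. Its triangles correspond to edge-disjoint blocks of $N$. Put optimal weights for $N$ on each of these blocks, and zero elsewhere. Add a large multiple of the weights lifted from $G/N$. Triangles not lying over $\bar S$ become positive, and the others keep their weights. This proves the product bound.

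Finally, cyclic groups have accuracy at least $3/4$, and a constant prediction gives $\operatorname{acc}(Q)\ge1/|Q|$. ∎

## B Proof of the Mixing Obstruction

We prove Theorem 6.1. Fix a small absolute $\eta$, and then $\varepsilon$ much smaller than $\eta$. Implied constants depend on neither. Probabilities refer to $\sigma$ unless stated otherwise. By (M2) with $g=1$, the edge marginals of $\triangle$ and $\sigma$ agree to within $\varepsilon$. By (M1), $\mathbb E|\mathbb E[\phi\mid x]-\mathbb E\phi|\le\varepsilon$ when $|\phi|\le1$ is a function on a part not containing $x$.

Suppose $w$ separates $S$. Orient the edges $A\to B\to C\to A$. A *gauge change* replaces $w(x,y)$ by $w(x,y)+h(x)-h(y)$, and it preserves triangle weights. Call a triangle of $S$, and also its edges, *$M$-light* if its three weights lie in $[-M,M]$. Call $M$ *attainable* if in some gauge all but an $\eta$ fraction of $S$ is $M$-light.

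We show that if $M$ is attainable, then so is $M/2$. This suffices. Large $M$ are attainable, so arbitrarily small $M$ would be too. For each of them, the triangles with three light edges have $\triangle$-measure at least $1-3\eta-3\varepsilon>\varepsilon$. By (M3), some triangle outside $S$ then has weight at most $3M$. This is false for small $M$.

Scale so that $M=1$.

**Step 1: small weights, with more exceptions.** Let $w_0$ equal $w$ on light edges and $0$ elsewhere, and let $D_0$ be its sum around a triangle. Since $D_0=0$ on $S$, we have $\mathbb E_\triangle D_0=O(\varepsilon)$. Also $|D_0|\le3$, and $D_0\ge0$ outside $\triangle$-measure $O(\eta)$. Hence $\mathbb E_\triangle D_0^2=O(\eta)$.

Apply two bounded gauge changes to both $w$ and $w_0$. The first is constant on each part and gives $w_0$ mean zero on each edge class. This is possible because the three means sum to zero. The second is $h=(\bar w_0^{\rm in}-\bar w_0^{\rm out})/2$, which has mean zero on each part. By (M1), the new incoming and outgoing averages differ by $O(\varepsilon)$ in mean absolute value.

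By (M2), each cross term of $\mathbb E_\triangle D_0^2$ is now at least $-O(\varepsilon)$. So $\mathbb Ew_0^2=O(\eta)$ on each edge class. Put $\lambda=1/20$. By Chebyshev's inequality, all but a fraction $\xi=O(\eta)$ of $S$ is $\lambda$-light for $w$. We choose $\eta$ so that $\xi\le1/200$.

**Step 2: a lower bound on almost every edge.** Let $q^+(x)$ be the least number such that at least $2/3$ of the edges leaving $x$ have weight at most $q^+(x)$. More than $1/3$ of them then have weight at least $q^+(x)$. Define $q^-(x)$ in the same way for entering edges. We claim that all but $O(\varepsilon)$ of the edges satisfy
$$w(x,y)\ge-q^-(x)-q^+(y).\tag{B.1}$$
Let $E$ be the set of violating edges in one class. Every triangle $(x,y,z)$ on such an edge has $w(y,z)>q^+(y)$ or $w(z,x)>q^-(x)$. By (M2), $\sigma(E)-\varepsilon\le\frac23\sigma(E)+2\varepsilon$, which proves the claim.

**Step 3: an upper bound at almost every vertex.** We claim that $q^-(x)+q^+(x)\le5\lambda$ with probability $1-O(\varepsilon)$.

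Call a vertex *good* if at least $2/3$ of its triangles in $S$ are $\lambda$-light. Good vertices have $q^\pm\le\lambda$, and the others have mass at most $3\xi$ in each part. Suppose that $(x,y,z)\in S$, that $y,z$ are good, and that $(y,z)$ satisfies (B.1). Then $w(y,z)\ge-2\lambda$, so
$$w(z,x)+w(x,y)\le2\lambda.$$
By (M1) and Markov's inequality, for all but $O(\varepsilon)$ of the vertices $x$ this holds on at least $11/12$ of the triangles of $S$ at $x$. At such a vertex, at least $1/4$ of the entering edges have weight at most $2\lambda-q^+(x)$. Likewise, at least $1/4$ of the leaving edges have weight at most $2\lambda-q^-(x)$.

Let $X'$ be the set of such vertices, in one part, with $q^-+q^+>5\lambda$. By (M2), the triangles through $X'$ that use two of these edges have $\triangle$-measure at least $\sigma(X')/16-\varepsilon$. Their weight is nonnegative, so their third edge has weight above $\lambda$ and is not light. By (M2) and (M1), the triangles through $X'$ whose opposite edge is not light have measure at most $\xi\sigma(X')+2\varepsilon$. Hence $\sigma(X')=O(\varepsilon)$.

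**Step 4: the final gauge.** Take $h=q^-$. By Steps 2 and 3, all but $O(\varepsilon)$ of the edges $(x,y)$ get weight at least $-q^+(y)-q^-(y)\ge-5\lambda$. A triangle of $S$ with three such edges is $10\lambda$-light, because its weights sum to zero. Since $10\lambda=1/2$ and $O(\varepsilon)\le\eta$, the value $1/2$ is attainable. ∎

## C Proofs for the Depth Bound

We prove Theorem 6.2. We may assume that $L$ is a large even integer. Implied constants are absolute, and $o(1)$ tends to zero as $L\to\infty$, uniformly in everything else. Fix a separable set $S$ with $|S|\ge e^{-L}|G|^2$.

### C.1 Kernels

For kernels on finite sets, write $(f\circ g)(x,z)=\mathbb E_yf(x,y)g(y,z)$.

**Lemma C.1.** *Let $p$ be even.*

*(i) $\|f\circ g^\top\|_p^2\le\|f\circ f^\top\|_p\|g\circ g^\top\|_p$.*

*(ii) Suppose that all rows of $f$ and $g$ have mean $1$, and that $\|f\circ f^\top\|_{pq}$ and $\|g\circ g^\top\|_{pq}$ are at most $1+1/q$ for an integer $q\ge1$. Then $\|f\circ g^\top-1\|_p\le e/q$.*

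*Proof.* For every integer $k\ge1$,
$$\mathbb E(f\circ g^\top)^k=\mathbb E_{y_1,\dots,y_k}\Bigl[\mathbb E_x\prod_if(x,y_i)\Bigr]\Bigl[\mathbb E_z\prod_ig(z,y_i)\Bigr].$$
Cauchy–Schwarz gives (i). The identity also shows that $K=(f-1)\circ(f-1)^\top=f\circ f^\top-1$ has nonnegative moments. So
$$e^p\ge\mathbb E(1+K)^{pq}\ge\binom{pq}p\mathbb EK^p\ge q^p\,\mathbb EK^p.$$
The same holds for $g$. Now apply (i) to $f-1$ and $g-1$. ∎

### C.2 Spread Sets in Arbitrary Groups

Depth is invariant under conjugation and subadditive along chains. The depth of a coset or block is that of its subgroup. A *box* is a triple of subsets $A,B,C$ of the three cosets of a block of a subgroup $N$. We identify the block with $N$ as in Appendix A.3, and take densities there. Let $t=t(A,B,C)$ and $s$ be the numbers of solutions and of members of $S$ in the box, divided by $|N|^2$.

A set $A\subseteq N$ is *$(\alpha,r)$-spread* if its density is at most $\alpha$ in every coset of depth at most $r$ in $N$. This property is preserved by translation and inversion. The restriction of $A$ to a coset of depth $r'\le r$ is $(\alpha,r-r')$-spread.

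Call $A$ *$(\epsilon,r)$-tight* if it is $((1+\epsilon)d(A),r)$-spread. Passing repeatedly to a coset that violates this condition gives a *tight piece* of any nonempty set $A$. The piece lies in a coset of depth $O(r\epsilon^{-1}\log(2/d(A)))$ and has density at least $d(A)$ there.

In the next two lemmas, $u$ is any large even integer.

**Lemma C.2.** *If $A$ is $(\alpha,u^{41})$-spread and $\alpha\ge e^{-u}$, then $f(x,y)=1_A(xy)/\alpha$ satisfies $\|f\circ f^\top\|_u\le1+1/u$. If also $B$ is $(\beta,u^{41})$-spread and $\beta\ge e^{-u}$, then $\|1_A*1_B\|_u\le(1+1/u)\alpha\beta$.*

*Proof.* The second assertion follows from the first, applied to $A$ and $B^{-1}$, and Lemma C.1(i).

We have $(f\circ f^\top)(x,x')=\Phi(x'x^{-1})$, where $\Phi(g)=\alpha^{-2}\mathbb E_y1_A(y)1_A(gy)$. Suppose $\|\Phi\|_u>1+1/u$, and let $P=\{\Phi>1+1/(2u)\}$. By spreadness, $\Phi$ has mean at most $1$ on each coset of depth at most $u^{41}$. So $P$ has density at most $1-1/(3u)$ on each such coset.

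**Step 1: sifting.** Put $k=u^2$. For independent uniform $y_1,\dots,y_k$, let $X=\bigcap_iAy_i^{-1}$. Let $b$ be the density in $N^2$ of the pairs $x,x'\in X$ with $x'x^{-1}\notin P$. Then
$$\mathbb E\,d(X)^2=\alpha^{2k}\mathbb E\Phi^k\ge\alpha^{2k}(1+1/u)^k,\qquad \mathbb E\,b\le\alpha^{2k}(1+1/(2u))^k\le e^{-u/3}\,\mathbb E\,d(X)^2.$$
Choose an outcome with $d(X)^2-e^{u/3}b/2\ge\alpha^{2k}/2$. Then $d(X)\ge e^{-u^3-1}$, and $F(g)=\mathbb E_{x'\in X}1_P(x'g)$ has mean at least $1-2e^{-u/3}$ on $X^{-1}$.

Apply Section 3.2 with $m=u^4$ and $\eta=u^{-6}$. We obtain a set $Y$ with $d(Y)\ge e^{-u^{20}}$.

**Step 2: a subgroup of small depth.** Let $\Gamma$ be the set of irreducible unitary representations $\pi$ with $\|\mathbb E_{y\in Y}\pi(y)\|_{\rm op}\ge1/2$, and let $H$ be their common kernel. By Parseval's identity, each has dimension at most $4/d(Y)$.

Starting from $H_0=N$, put $H_{i+1}=H_i\cap\ker\pi$ as long as some $\pi\in\Gamma$ is nontrivial on $H_i$. Let $\mu_i$ be the law of $yh$, for uniform $y\in Y$ and $h\in H_i$. The mean of $\pi$ under $\mu_i$ is zero, since $H_i$ is normal and $\pi$ is irreducible. Under $\mu_{i+1}$ it has norm at least $1/2$. Pinsker's inequality gives $\mathrm{KL}(\mu_{i+1}\|\mu_i)\ge1/8$.

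Since $\mu_i$ is the average of $\mu_{i+1}$ over cosets of $H_i$, these divergences sum to the divergence of the last measure from uniform. That is at most $\log(1/d(Y))$. So there are at most $8u^{20}$ steps, and $\operatorname{rep}(N/H)\le u^{41}$.

**Step 3: smoothing.** Let $TF(g)=\mathbb E_{y,y'\in Y}F(yy'^{-1}g)$, and let $\Pi$ average over cosets of $H$. These operators commute, and $T$ has norm at most $1/4$ on the range of $1-\Pi$. Hence $\|T^mF-\Pi T^mF\|_2\le4^{-m}$. Also $\|F-T^mF\|_{2m}\le m\eta$, and the same bound holds after applying $\Pi$.

By Hölder's inequality, the means of $F$ and $\Pi F$ on $X^{-1}$ differ by at most
$$2m\eta\,d(X)^{-1/(2m)}+4^{-m}d(X)^{-1/2}=O(u^{-2}).$$
But $\Pi F\le1-1/(3u)$ everywhere, which contradicts Step 1. ∎

**Lemma C.3.** *If $C$ is $(\gamma,u^{90})$-spread and $\gamma\ge e^{-u}$, then all $X,Y\subseteq N$ satisfy*
$$t(X,Y,C)\le(1+2/u)\gamma\,d(X)d(Y)+e^{-u}.$$
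*The same holds with the three positions rotated.*

*Proof.* We may assume $d(Y)\ge e^{-u}$. Let $X'$ be the set of $x$ with $\mathbb E_{y\in Y}1_C((xy)^{-1})>(1+2/u)\gamma$. It suffices to show that $d(X')<e^{-u}$.

Otherwise, put $v=u^2$ and take a $(1/v,v^{41})$-tight piece $X''$ of $X'$, in a coset of depth $O(u^{85})$. In every block over this coset, $C$ is $(\gamma,v^{41})$-spread. Put $\phi(y)=\mathbb E_{x\in X''}1_C((xy)^{-1})$. Applying Lemma C.2 in each block gives $\|\phi\|_v\le(1+1/v)^2\gamma$. By Hölder's inequality,
$$\mathbb E_{y\in Y}\phi(y)\le e^{u/v}(1+1/v)^2\gamma<(1+2/u)\gamma.$$
This contradicts the definition of $X'$. ∎

### C.3 Restoring Spreadness

From now on, $u=L^{26}$, $r=u^{90}$ and $p=L^7$.

**Lemma C.4.** *Suppose that a box has $s\ge e^{-2L^{16}}$ and $\omega:=s/(d(A)d(B))\ge e^{-3L^6}$. Then some sub-block of relative depth at most $m_0=L^{O(1)}$ contains a box whose sets are $(\alpha,r)$-, $(\beta,r)$- and $(\gamma,r)$-spread, with $\alpha,\beta,\gamma\le1$ and*
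$$s_{\rm new}\ge(1-o(1))\frac st\,\alpha\beta\gamma,\qquad\gamma\ge\frac\omega{8L},\qquad\alpha\beta\ge d(A)d(B)e^{-O(L^{12})}.$$

*Proof.* Put $\delta=(1-1/L)s/t$. With $c=(ab)^{-1}$, define $W(a,b)=1_C(c)(1_S(a,b,c)-\delta)$. Then $|W|\le1$, and $W$ has mean $\theta_0=\omega/L$ on $A\times B$. Put $r_1=L^9r$ and $r_2=L^{19}r_1$.

**Step 1: the first two sets.** We work in rounds. Each starts from a rectangle on which $W$ has mean at least $\theta$, initially $\theta=\theta_0$.

At least a fraction $\theta/100$ of the rows have mean at least $0.99\theta$. Take a $(1/L,r_2)$-tight piece $A_1\subseteq xH_1$ of these rows. At least a fraction $\theta/100$ of the columns have mean at least $0.98\theta$ over $A_1$. Choose a right coset of $H_1$ in which these columns have at least their average density. In it, take a $(1/L,r_1)$-tight piece $B_1\subseteq H_2y$ of them.

All densities will stay above $e^{-3L^{16}}$, so $H_2$ has depth at most $r_2-r_1$ in $H_1$. Cut $A_1$ along the left cosets of $H_2$. Every part is $((1+1/L)d(A_1),r_1)$-spread. Call a part *full* if its density is at least $(1-4/L)d(A_1)$. Full parts are $(6/L,r_1)$-tight. By Markov's inequality, the other parts occupy at most $1/5$ of the cosets, and so hold at most $1/5$ of $A_1$.

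If $W$ has mean at least $\theta/2$ on some full part times $B_1$, stop. Otherwise, consider the parts that are not full and have density at least $\theta\,d(A_1)/100$. They contribute at least $(0.98-0.5-0.01)\theta$ to the mean on $A_1\times B_1$. So on one of them the mean is at least $2\theta$. Start a new round with this part, $B_1$, and $2\theta$.

Since $W\le1$, there are $O(L^6)$ rounds. Each multiplies the product of the two densities by at least $(\theta_0/100)^3$. We end with $(6/L,r_1)$-tight sets $A',B'$ on which $W$ has mean at least $\theta_0/2$, and $d(A')d(B')\ge d(A)d(B)e^{-O(L^{12})}$.

**Step 2: the third set.** In the new block, let $\psi(c)=1_{A'}*1_{B'}(c^{-1})/(d(A')d(B'))$. Let $\phi(c)\le\psi(c)$ be the same normalized count, restricted to $S$. Lemmas C.2 and C.1(ii), with $q\to\infty$ slowly, give $\|\psi-1\|_p=o(1)$. So $\psi=1+o(1)$ outside a set $E$ of density at most $e^{-p}$, and $\mathbb E\,\psi1_E\le2e^{-p/2}\le\theta_0/4$.

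The mean of $W$ on $A'\times B'$ equals $\mathbb E\,1_C(\phi-\delta\psi)$. Hence $C_1=\{c\in C\setminus E:\phi(c)>\delta\psi(c)\}$ has density at least $\theta_0/8$. On it, $\phi\ge(1-o(1))s/t$.

Take a $(1/L,r)$-tight piece $C'$ of $C_1$. Its coset has relative depth at most $r_1-r$. Averaging over the blocks with this third coset gives one in which
$$s_{\rm new}\ge(1-o(1))(s/t)\,d(A')d(B')d(C').$$
The restrictions of $A',B',C'$ to it are spread at depth $r$, with $\alpha,\beta,\gamma$ equal to $1+6/L$ times these three densities, capped at $1$. ∎

### C.4 An Extremal Box

A *configuration* is a box in a block of depth $m$ in $G$, together with $\alpha,\beta,\gamma\le1$ such that $\alpha\beta\gamma\ge e^{-L^{16}}$ and the three sets are $(\alpha,r)$-, $(\beta,r)$- and $(\gamma,r)$-spread. Put $\rho=s/(\alpha\beta\gamma)$. Lemma C.3 gives $\rho\le2$. By compactness, some configuration maximizes
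$$\Psi=\rho\,\gamma^{1/L^5}(\alpha\beta)^{1/L^{14}}e^{-m/(Lm_0)}.$$
The whole table has $\Psi\ge e^{-L}$. So the maximizer satisfies
$$\rho\ge e^{-L},\quad\gamma\ge e^{-2L^6},\quad\alpha\beta\ge e^{-2L^{15}},\quad s\ge e^{-3L^{15}},\quad m\le2L^2m_0.\tag{C.1}$$

Fix this box $A,B,C$. Kernel averages and densities of subsets are now taken within these three sets. For distinct parts $X,Y$, let $\mu_{XY}$ be the indicator of the pairs covered by members of $S$ in the box, normalized to have mean $1$. Let $\nu_{AB}(a,b)=1_C((ab)^{-1})/\gamma$, and define the other $\nu_{XY}$ by rotation and transposition. Put $\eta_A=\eta_B=e^{-L^{10}}$ and $\eta_C=e^{-L^4}$. The following properties hold.

- **(K1)** $\mu\le e^L\nu$, $\nu\le e^{L^{16}}$, and $\mu_{AB}\le e^p$.
- **(K2)** $\mathbb E\,\nu(x,y)\phi(x)\psi(y)\le2\,\mathbb E\phi\,\mathbb E\psi+e^{-L^{25}}$ whenever $0\le\phi,\psi\le1$.
- **(K3)** $\mu_{XY}$ has mean at most $1+o(1)$ on every rectangle whose sides have densities $x\ge\eta_X$ and $y\ge\eta_Y$.

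The first follows from (C.1), and the second from Lemma C.3 applied to level sets.

For (K3), let the mean be $\lambda\ge1$, and restrict the box to the rectangle. The smaller box has $s'=\lambda xys$ and $\omega\ge\eta_C\rho\gamma$. Lemma C.3, applied to the unchanged set, gives $t'\le(1+o(1))xy\alpha\beta\gamma$. The product of the first two densities in the block is at least $s'$. So Lemma C.4 yields
$$\rho_{\rm new}\ge(1-o(1))\lambda\rho,\qquad\gamma_{\rm new}\ge\gamma e^{-2L^4},\qquad(\alpha\beta)_{\rm new}\ge\alpha\beta e^{-L^{13}}.$$
By (C.1) this is again a configuration, and its potential is at least $(1-o(1))\lambda\Psi$. Maximality gives (K3).

### C.5 Counting Triangles

We use (K2) through a *removal rule*. Consider an average of a product of $O(L^8)$ nonnegative factors, each at most $e^{O(L^{16})}$. Suppose that one factor is $\nu(x,y)$ and that no other involves both $x$ and $y$. Then replacing it by $2$ gives an upper bound, up to an additive error of at most $1$. In particular, $\|\nu_{XY}\circ\nu_{YZ}\|_k=O(1)$ for $k\le2L^8$.

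Put $j=L^2$, $k_C=2j$, and $k_A=k_B=L^8$.

**Step 1: averages of rows.** *If $X'\subseteq X$ has density at least $\eta_X$, then $h(y)=\mathbb E_{x\in X'}\mu_{XY}(x,y)$ satisfies $\|h\|_j\le1+o(1)$.*

By (K3), $h\le1+o(1)$ outside a set of density $e^{-L^4}$. By (K1) and removal, $\|h\|_{2j}=O(e^L)$. By Cauchy–Schwarz, the exceptional set contributes at most $e^{-L^4/2+O(L^3)}\le1$ to $\mathbb Eh^j$, as required.

Taking $X'=X$ gives the normalized degree $\deg(y)$, which does not depend on the choice of the other part $X$. It has mean $1$, so $\|\deg-1\|_2=o(1)$.

**Step 2: products.** *Let $Y$ differ from $X$ and $Z$, which may coincide. Suppose that $0\le g\le e^{2L}\nu_{YZ}$ and that $\mathbb E_yg(y,z)\le1$ for all $z$. Then $\|\mu_{XY}\circ g\|_{k_X}\le1+o(1)$.*

Suppose that $\mu\circ g\ge\lambda$ on a set of density at least $2\eta_X$. Then for all $z$ in a set $Z'$ of density at least $\eta_X$, the section $X_z$ has density at least $\eta_X$. Let $h_z(y)=\mathbb E_{x\in X_z}\mu(x,y)$. Hölder's inequality gives
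$$\lambda^j\le\bigl(\mathbb E_{z\in Z',y}\,g(y,z)h_z(y)\bigr)^j\le e^{2L}\,\mathbb E_{z\in Z',y}\,\nu(y,z)h_z(y)^j.$$
Expand $h_z(y)^j$ as an average over $x_1,\dots,x_j$. Only $\nu(y,z)$ then involves both $y$ and $z$. Removal and Step 1 bound the right side by $e^{2L}(2(1+o(1))^j+1)$, so $\lambda\le1+o(1)$.

Thus $\mu\circ g\le1+o(1)$ outside density $2\eta_X$. Since $\|\mu\circ g\|_{2k_X}=O(e^{3L})$, the exceptional set contributes at most $(2\eta_X)^{1/2}e^{O(Lk_X)}\le1$ to the $k_X$-th moment.

**Step 3: upper counts.** *For distinct $X,Y,Z$, and kernels $0\le f\le\mu_{YZ}$ and $0\le g\le\mu_{ZX}$,*
$$\mathbb E\,\mu_{XY}fg\le\mathbb E\,fg+o(1).\tag{C.2}$$

Let $\kappa(z)=\mathbb E_yf(y,z)+1/L$ and $R=\mu_{XY}\circ(f/\kappa)$. Steps 1 and 2 give $\|\kappa\|_2\le2$ and $\|R\|_{2j}\le1+o(1)$. By (K1), removal, and Cauchy–Schwarz,
$$\mathbb E\,g\kappa R^j\le e^L\bigl(2\|\kappa\|_2\|R\|_{2j}^j+1\bigr)\le(1+o(1))^j.$$
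By Hölder's inequality, $\mathbb E\,\mu_{XY}fg=\mathbb E\,g\kappa R\le(1+o(1))(\mathbb E\,g\kappa)^{1-1/j}$. Now (C.2) follows from $\mathbb E\,g\kappa\le\mathbb E\,fg+1/L=O(1)$ and the inequality $a^{1-1/j}\le a+1/j$.

**Step 4: the total count.** *We have $\mathbb E\,\mu_{AB}\mu_{BC}\mu_{CA}\ge1-o(1)$.*

Choose $A_0\subseteq A$ and $B_0\subseteq B$ of density $1-o(1)$ on which $\deg=1+o(1)$. The rectangle $A_0\times B_0$ carries $1-o(1)$ of the mass of $\mu_{AB}$. Restrict $\mu_{AC}$ and $\mu_{BC}$ to these rows, and normalize each row to mean $1$. Call the results $f$ and $g$.

By Step 2, the norms of order $pL$ of $f\circ f^\top$ and $g\circ g^\top$ are at most $1+o(1)$. Lemma C.1(ii) gives $\|f\circ g^\top-1\|_p=o(1)$. Since $\mu_{AB}\le e^p$, Hölder's inequality gives $\mathbb E\,\mu_{AB}|f\circ g^\top-1|=o(1)$ on $A_0\times B_0$. The bound follows.

### C.6 Proof of Theorem 6.2

Let $S'$ be the part of $S$ in the extremal box, and $N$ the subgroup of its block. We check the mixing conditions for $S'$.

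Apply (C.2) to the four pairs formed from $f$ or $\mu_{YZ}-f$, and $g$ or $\mu_{ZX}-g$. The left sides sum to at least $1-o(1)$ by Step 4. The right sides sum to $\mathbb E\deg^2+o(1)=1+o(1)$. So (C.2) is always an equality up to $o(1)$, and the total count is $1+o(1)$. Since $\mathbb E|\deg^2-\deg|=o(1)$, splitting test functions into positive and negative parts gives (M2) with error $o(1)$.

Next, every rectangle with side densities $x,y$ has $\sigma$-mass at most $xy+o(1)$. For large sides this is (K3), and for a small side it follows from $\|\deg\|_2\le2$. Applying it to the three complementary rectangles gives equality up to $o(1)$, and hence (M1).

Finally, the total count shows that the graph has $(1+o(1))|S'|^3/(|A||B||C|)$ triangles. So $\triangle(S')\le2/(s^2|N|)$. If $|N|\ge e^{L^{16}}$, this is $o(1)$ by (C.1). Then $S'$ is both $o(1)$-mixing and separable, contrary to Theorem 6.1.

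Hence $|N|<e^{L^{16}}$. A simple group $Q$ has $\operatorname{rep}(Q)\le\log_2|Q|$, so a composition series gives $\Lambda(N)\le\log_2|N|$. Therefore $\Lambda(G)\le m+\log_2|N|=L^{O(1)}$. ∎

## D Proof of the Depth-versus-Length Comparison

We prove Proposition 6.3. A group $Q$ has a faithful representation of dimension at most $2^{\operatorname{rep}(Q)}$. If $Q$ is abelian, it is generated by $\operatorname{rep}(Q)$ elements.

**Step 1: ranks.** By the hypothesis, every abelian subgroup of $G$ has rank at most $M$. By (G1), every subgroup, and hence every section, is generated by $R=O(M^2)$ elements.

**Step 2: the solvable radical.** Let $G_{\rm sol}$ be the solvable radical. Applying (G2) to each factor of a series of depth at most $M$ shows that $G_{\rm sol}$ has derived length $O(M)$. Each factor of its derived series is a product of at most $R$ cyclic groups. So $\ell(G_{\rm sol})=O(MR)$.

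**Step 3: simple factors.** Let $T$ be a non-abelian composition factor of $G$. It is a composition factor of a linear group of dimension at most $2^M$. By (G3), the primes dividing $|T|$ are at most $2^{M+1}+1$.

We now use the classification. Sporadic groups have bounded order. If $T$ is alternating of degree $k$, it contains $(\mathbb Z/3)^{\lfloor k/3\rfloor}$, so $k=O(R)$. Suppose $T$ is of Lie type, of rank $k$ over a field of order $p^f$. It contains an elementary abelian group of rank $f$, and its Weyl group contains a symmetric group of degree at least $k/2-O(1)$. So $f,k=O(R)$, while $|T|\le p^{O(fk^2)}$. In every case, $\log|T|\le M^{O(1)}$.

**Step 4: the quotient.** The socle $V$ of $G/G_{\rm sol}$ is a direct product of such groups $T$. Each contains an involution, so there are at most $R$ factors, and $\log|V|\le M^{O(1)}$. The group $G/G_{\rm sol}$ embeds in $\operatorname{Aut}V$, which has order at most $|V|^{\log_2|V|}$. Hence
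$$\ell(G)\le\log_2|G/G_{\rm sol}|+\ell(G_{\rm sol})\le M^{O(1)}.\qquad∎$$
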